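# Cross-Validation of Anti-Proportional Bandwidths: Joint Limit Laws for Smooth (Non-)Sparse Functional Data with a Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study leave-one-curve-out cross-validation for the two bandwidths of the local linear mean estimator. The data are $T$ independent covariate-adjusted curves, each observed with noise at $n\asymp T^\theta$ random points. The curves, the model functions and the kernel are smooth, all moments exist, the mean has nondegenerate curvature, and the integrated risk is weighted away from the boundary. For every $\theta\ge0$ we derive the joint limit law of the selected bandwidths around the risk minimizer. This law collapses onto a line as soon as $\theta>1/11$, well before the known sparse-to-dense threshold $\theta=1/5$. For $\theta>1/5$ the optimal bandwidths are anti-proportional if an integrated product of curvatures is positive. Each cross-validated bandwidth then has a relative error of order $T^{-1/10}$, but the two errors cancel in the product. For $\theta\ge2$ the product is root-$T$ consistent, and a two-point bound for Gaussian curves shows that no selector can improve on this order. If the curvature integral is negative, the optimal bandwidths are proportional, and their cross-validated ratio is root-$T$ consistent for $\theta\ge3/5$.

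**Keywords:** functional data, local linear estimation, multiple bandwidth selection, cross-validation, degenerate U-statistics

## 1 Introduction

Hourly electricity prices can be viewed as noisy evaluations of a daily price function of demand whose shape depends on the day's temperature. This leads to the model

$$Y_{it}=P_t(X_{it},Z_t)+\epsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T.\tag{1}$$

Its mean $\mu(x,z)$ is estimated by a pooled local linear smoother with bandwidths $h_X$ and $h_Z$. Liebl (2016, 2019) found that the usual bandwidth rule breaks down when $n\asymp T^\theta$ with $\theta>1/5$. In his solution the leading risk terms determine only $h_Z$, and terms of smaller order then make $h_X$ anti-proportional to $h_Z$.

We ask what cross-validation does in this situation. The answer is not obvious. The part of the risk that determines $h_X$ has order $(Tn)^{-2/3}$, whereas the bandwidth-dependent noise in the cross-validation criterion has order $T^{-9/10}$. For $\theta>7/20$ the noise exceeds the entire signal about $h_X$. First-order risk optimality cannot settle the question, since values of $h_X$ with very different orders are first-order optimal.

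Leaving out whole curves was proposed by Rice and Silverman (1991), and Hart and Wehrly (1993) proved its consistency for curves without covariates. Jiang and Wang (2010) use it for covariate-adjusted curves. For scalar data, the relative error $T^{-1/10}$ of a cross-validated bandwidth goes back to Hall and Marron (1987) and Härdle et al. (1988). Multivariate results are given by Li and Racine (2004) and Duong and Hazelton (2005). Root-$T$ accuracy is known for specially constructed selectors (Hall et al., 1991) and is the best possible (Hall and Marron, 1991). We know of no earlier distribution theory for the two cross-validated bandwidths in model (1).

We provide such a theory for independent, smooth curves under the assumptions of Section 2.1. Cross-validation recovers the anti-proportional relation, and it does so more precisely than it recovers either bandwidth. The selected pair slides along the hyperbola $h_Xh_Z=\text{const}$, and for $\theta\ge2$ the constant is found at the root-$T$ rate. In the sparse regime a new threshold appears at $\theta=1/11$. Between $1/11$ and $1/5$, more points per curve make the selected $h_Z$ *less* accurate. Table 1 gives an overview.

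| Range of $\theta$ | Relative error of $\hat h_Z$ | Joint normal limit | Relative error of $\hat h_X\hat h_Z$ (dense case) |
|---|---|---|---|
| $[0,1/11]$ | $(Tn)^{-1/6}$ | nonsingular | |
| $(1/11,1/5]$ | $T^{-1/4}n^{3/4}$ | on a line | |
| $(1/5,2/5]$ | $T^{-1/10}$ | on the line of slope $-1$ | $T^{1/30}n^{-2/3}$ |
| $(2/5,2)$ | $T^{-1/10}$ | on the line of slope $-1$ | $(Tn)^{-1/6}$ |
| $[2,\infty)$ | $T^{-1/10}$ | on the line of slope $-1$ | $O_p(T^{-1/2})$ |

*Table 1: Accuracy of cross-validation. The last three rows assume that the curvature integral $\mathcal I_{XZ}$ of Section 2 is positive.*

Section 2 gives the model and the selector, Section 3 the results, and Section 4 a conclusion. The proofs are in the supplement that follows the references.

## 2 Model and assumptions

Write $s=(x,z)$, $s_{it}=(X_{it},Z_t)$ and $P_t^c(x)=P_t(x,Z_t)-\mu(x,Z_t)$. Then

$$Y_{it}=\mu(s_{it})+e_{it},\qquad e_{it}=P_t^c(X_{it})+\epsilon_{it},$$

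where $\mathbb E(P_t^c(x)\mid Z_t)=0$ and $\mathbb E(P_t^c(x)P_t^c(x')\mid Z_t=z)=\gamma(x,x',z)$. We abbreviate the bandwidths as $a=h_X$ and $b=h_Z$.

Let $f(s)$ be the design density, $f(x|z)$ the conditional density, $w$ a weight function and $\kappa$ a kernel. Put $\tau^2(s)=\gamma(x,x,z)+\sigma_\epsilon^2$, $\nu=\int u^2\kappa(u)\,du$, $R=\int\kappa^2$, and

$$\mathcal I_{XX}=\int\mu_{xx}^2wf,\qquad \mathcal I_{XZ}=\int\mu_{xx}\mu_{zz}wf,\qquad \mathcal I_{ZZ}=\int\mu_{zz}^2wf,$$

$$Q_1=\int\tau^2w\,ds,\qquad Q_2=\int\gamma(x,x,z)f(x|z)w\,ds,\qquad \rho=\frac{\mathcal I_{XZ}}{\sqrt{\mathcal I_{XX}\mathcal I_{ZZ}}}.$$

### 2.1 Assumptions

**A-AS** (Asymptotic Scenario) $T\to\infty$, $n\ge2$, and $n/T^\theta$ has a positive finite limit for some $0\le\theta<\infty$. The rest of the model is fixed.

**A-RD** (Random Design) The curves and their observations are iid over $t$. The density $f$ is positive on $[0,1]^2$ and zero elsewhere. Given $(Z_t,P_t)$, all $X_{it}$ and $\epsilon_{it}$ are independent, and $X_{it}$ has density $f(\cdot|Z_t)$. The errors have a fixed law with mean zero, variance $\sigma_\epsilon^2$ and finite moments of all orders.

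**A-SM** (Smoothness) The functions $\mu$, $\gamma$ and $f$ are $C^\infty$ on their closed domains, and $\sup_z\mathbb E(\|P_t^c\|_{C^4}^q\mid Z_t=z)<\infty$ for all $q$. The weight $w\ge0$ is $C^\infty$ with compact support in $(0,1)^2$. The kernel is a symmetric $C^\infty$ density supported in $[-1,1]$.

**A-ND** (Nondegeneracy) $\mathcal I_{XX},\mathcal I_{ZZ},Q_2>0$ and $\rho>-1$. If $\theta>1/5$, then $\rho\ne0$.

**A-BW** (Bandwidths) For a fixed $0<\delta<1/6$, bandwidths range over

$$\mathcal H=\{(a,b):\ a,b\le T^{-\delta},\ \ Tb\ge T^\delta,\ \ Tnab\ge T^\delta\}.$$

*Remark.* Independence over $t$ is assumed as in Liebl (2019), whereas Liebl (2016) allows serial dependence. The set $\mathcal H$ does not presuppose the orders of the optimal bandwidths.

### 2.2 Local linear estimator and cross-validation

Let $\mathbf v_{it}=(1,(X_{it}-x)/a,(Z_t-z)/b)^\top$ and $\kappa_{it}=(ab)^{-1}\kappa((X_{it}-x)/a)\,\kappa((Z_t-z)/b)$. With $\iota=(1,0,0)^\top$, the estimator is

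$$\hat\mu(s)=\iota^\top\hat A(s)^{-1}\frac1{Tn}\sum_{t,i}\kappa_{it}\mathbf v_{it}Y_{it},\qquad \hat A(s)=\frac1{Tn}\sum_{t,i}\kappa_{it}\mathbf v_{it}\mathbf v_{it}^\top.$$

Let $\hat\mu_{-t}$ be the same estimator computed without curve $t$. The selector $(\hat a,\hat b)$ is any measurable minimizer over $\mathcal H$ of

$$\mathrm{CV}(a,b)=\frac1{Tn}\sum_{t,i}w(s_{it})\{Y_{it}-\hat\mu_{-t}(s_{it})\}^2.$$

With probability tending to one, all fits in this sum exist for all $(a,b)\in\mathcal H$. Otherwise the selector may be defined arbitrarily.

Nearly singular design matrices can make the unconditional risk infinite, so we trim them in the definition of the risk. Fix a smooth function $\chi$ with compact support in the positive definite matrices. It is required to equal one on a neighborhood of $\{f(s)\operatorname{diag}(1,\nu,\nu):s\in[0,1]^2\}$. Define

$$M(a,b)=\int\mathbb E\big[\chi(\hat A(s))^2\{\hat\mu(s)-\mu(s)\}^2\big]w(s)f(s)\,ds.$$

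The selector does not use $\chi$. Let $(a_*,b_*)$ minimize $M$ over $\mathcal H$, and put

$$\Delta_X=\log(\hat a/a_*),\qquad\Delta_Z=\log(\hat b/b_*),\qquad p=a_*b_*.$$

The logarithmic errors of the product and of the ratio are $\Delta_X+\Delta_Z$ and $\Delta_X-\Delta_Z$.

## 3 Main Results

All results below assume the conditions of Section 2.1. The symbol $\sim$ means that a ratio tends to one.

**Theorem 3.1** *We have $\Delta_X,\Delta_Z\to0$ in probability. If $\theta\le1/5$, then $(Tn)^{1/6}a_*$ and $(Tn)^{1/6}b_*$ have positive limits. If $\theta>1/5$, then*

$$b_*^5\sim\frac{RQ_2}{T\nu^2\mathcal I_{ZZ}},\qquad (a_*b_*)^3\sim\frac{R^2Q_1}{Tn\,\nu^2\mathcal I_{XZ}}\qquad\text{for }\rho>0,\tag{2}$$

$$b_*^5\sim\frac{RQ_2}{T\nu^2\mathcal I_{ZZ}(1-\rho^2)},\qquad \frac{a_*^2}{b_*^2}\to\frac{|\mathcal I_{XZ}|}{\mathcal I_{XX}}\qquad\text{for }\rho<0.\tag{3}$$

Up to the definition of the constants, (2) is the anti-proportional rule in Eqs. (13) and (15) of Liebl (2016). That rule needs $\rho>0$, which holds for the mean function of his simulation study. If $\rho<0$, as for $\mu=x^3-z^3$, smoothing in $x$ cancels part of the bias caused by smoothing in $z$. Such cancellation is familiar from multivariate density estimation (Terrell and Scott, 1992).

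To state the limit laws, let $\bar\kappa=\kappa*\kappa$ and

$$k(u,v)=\bar\kappa(u)\bar\kappa(v)-2\kappa(u)\kappa(v),\qquad k_1=\partial_u(uk),\qquad k_2=\partial_v(vk),\qquad k_0(v)=\int k_2\,du.$$

Let $(G_0,G_1,G_2)$ be centered Gaussian, with $G_0$ independent of $(G_1,G_2)$ and

$$\begin{aligned}\mathbb V(G_0)&=2\int k_0^2\cdot\int\gamma(x,x',z)^2w(x,z)w(x',z)f(x|z)f(x'|z)\,d(x,x',z),\\ \operatorname{Cov}(G_i,G_j)&=2\int k_ik_j\cdot\int\tau^4w^2\,ds,\qquad i,j\in\{1,2\}.\end{aligned}\tag{4}$$

This law is nonsingular. Indeed, $\int k=-1$ forces $k_0\not\equiv0$. Since $\int k_1\,du\equiv0$, the nonzero functions $k_1$ and $k_2$ are linearly independent.

In the next two theorems, $(G_{0T},G_{1T},G_{2T})$ are random variables that converge in distribution to $(G_0,G_1,G_2)$. They are defined in Lemma S.3.

### 3.1 Cross-validation in the sparse regime

**Theorem 3.2** *Let $\theta\le1/5$. There is a positive definite matrix $\Xi$ such that*

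$$\begin{pmatrix}\Delta_X\\ \Delta_Z\end{pmatrix}=\Xi\left\{\sqrt p\begin{pmatrix}G_{1T}\\G_{2T}\end{pmatrix}+na_*\sqrt{b_*}\begin{pmatrix}0\\G_{0T}\end{pmatrix}\right\}+o_p\big(\sqrt p+na_*\sqrt{b_*}\big).$$

*Here $\sqrt p\asymp(Tn)^{-1/6}$ dominates for $\theta<1/11$, and $na_*\sqrt{b_*}\asymp T^{-1/4}n^{3/4}$ dominates for $\theta>1/11$. If $\theta<1/5$, then*

$$\Xi=\frac1{24R^2Q_1}\begin{pmatrix}5+3\rho&-1-3\rho\\-1-3\rho&5+3\rho\end{pmatrix}.$$

For $1/11<\theta<1/5$ it follows that $\Delta_X/\Delta_Z\to-(1+3\rho)/(5+3\rho)$ in probability. The bandwidth $\hat b$ is most accurate at $\theta=1/11$, where its relative error has order $T^{-2/11}$.

### 3.2 Cross-validation in the dense regime

**Theorem 3.3** *Let $\theta>1/5$.*

*(i) The two errors have order $\sqrt{b_*}\asymp T^{-1/10}$, and*

$$b_*^{-1/2}(\Delta_X,\Delta_Z)=\frac{G_{0T}}{5RQ_2}\,(-\operatorname{sign}\rho,\ 1)+o_p(1).$$

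*(ii) If $\rho>0$, then*

$$\log\frac{\hat a\hat b}{a_*b_*}=\frac{4\mathcal I_{XX}}{15RQ_2\mathcal I_{XZ}}\,\frac{a_*^2}{b_*^{3/2}}\{G_{0T}+o_p(1)\}+\frac{\sqrt p}{3R^2Q_1}\{G_{1T}+o_p(1)\}+O_p(T^{-1/2}).$$

*The first term has order $T^{1/30}n^{-2/3}$ and dominates for $\theta<2/5$. The second has order $(Tn)^{-1/6}$ and dominates for $2/5<\theta<2$. For $\theta\ge2$ the whole expression is $O_p(T^{-1/2})$.*

*(iii) If $\rho<0$, then*

$$\log\frac{\hat a/\hat b}{a_*/b_*}=-\frac{3RQ_1}{5\nu^2Q_2|\mathcal I_{XZ}|}\,\frac{\sqrt{b_*}}{Tnp^3}\{G_{0T}+o_p(1)\}+O_p(T^{-1/2}).$$

*The first term has order $T^{1/10}/n$. For $\theta\ge3/5$ the whole expression is $O_p(T^{-1/2})$.*

### 3.3 Discussion of the limit laws

The bandwidth-dependent noise in the criterion has two leading parts. One comes from the discretization points and gives $(G_1,G_2)$. The other comes from pairs of whole curves with nearby covariates and gives $G_0$. The first averages over about $1/(ab)$ windows, and the second over only $1/b$. The curve-level part therefore dominates the noise before it dominates the risk, which explains the threshold $1/11$.

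Since the curves are smooth, the curve-level noise hardly depends on $a$. It displaces $\hat b$, and $\hat a$ then adjusts almost exactly to the displaced value. In the dense regime the error in $\hat a$ is thus a useful correction. Replacing $\hat a$ by the true optimal bandwidth makes the pair worse.

**Corollary 3.4** *If $\theta>1/5$, then $\mathbb P\{M(\hat a,\hat b)<M(a_*,\hat b)\}\to1$.*

### 3.4 Optimality of the root-$T$ rate

Suppose that $P_t^c(x)=\sum_{l=1}^K\xi_{tl}\psi_l(x,Z_t)$, with smooth $\psi_l$ and iid standard normal scores independent of the $Z_t$. We compare this model with a nearby one, in the manner of Hall and Marron (1991).

**Theorem 3.5** *Let $\theta>1/5$ in this Gaussian model, and define $\mathbb P_\lambda$ and $\pi$ as follows.*

- *If $\rho>0$, let $\mathbb P_\lambda$ replace $P_t^c$ by $\sqrt{1+\lambda}\,P_t^c$, and put $\pi(a,b)=\log(ab)$.*
- *If $\rho<0$, let $\mathbb P_\lambda$ replace $\mu$ by $\mu+\lambda\psi_1$, and put $\pi(a,b)=\log(a/b)$. Assume that $\mathcal I_{XZ}/\mathcal I_{XX}$ has a nonzero derivative at $\lambda=0$.*

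*Let $(a_*^\lambda,b_*^\lambda)$ minimize the risk under $\mathbb P_\lambda$. There is a $c>0$ such that every selector $(\tilde a,\tilde b)$ satisfies*

$$\liminf_{T\to\infty}\ \max_{\lambda\in\{0,T^{-1/2}\}}\mathbb P_\lambda\big\{|\pi(\tilde a,\tilde b)-\pi(a_*^\lambda,b_*^\lambda)|\ge cT^{-1/2}\big\}\ge c.$$

## 4 Conclusion

For independent smooth curves, ordinary leave-one-curve-out cross-validation finds the optimal relation between the two bandwidths, even when that relation is decided by second-order risk terms. Under sufficiently dense sampling it does so at the root-$T$ rate, although each bandwidth converges only at the rate $T^{-1/10}$. In the root-$T$ regimes we have established the order of the error of the product or ratio, but not its limit law. Serial dependence, rough curves, boundary regions and covariance estimation are not covered.

---

# Supplement: Proofs

**Outline.** Section S.1 states an expansion of the risk and the criterion, and Sections S.2 and S.3 prove it. Section S.4 gives the central limit theorem. Section S.5 derives the main results.

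## S.1 An expansion with two error scales

Throughout, $T$ is large and $s$ lies in a fixed compact neighborhood of $\operatorname{supp}w$ inside $(0,1)^2$. The bounds in Sections S.1–S.3 are uniform over $\mathcal H$ with $\delta$ replaced by $\delta/2$. We write $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm. Put

$$h^2=a^2+b^2,\qquad\alpha=(Tb)^{-1/2},\qquad\beta=(Tnab)^{-1/2},$$

$$\eta=h^2+\alpha+\beta,\qquad\zeta=a^2\eta+\beta^2,\qquad s_0=\alpha^2\sqrt b,\qquad s_1=\beta^2\sqrt{ab}.$$

The risk has size $\eta^2$, and $\zeta\le\eta^2$ measures its dependence on $a$. We often use

$$T^{-1/2}=\alpha\sqrt b,\qquad(Tn)^{-1/2}=\beta\sqrt{ab}.\tag{5}$$

Let $D_a=a\partial_a$ and $D_b=b\partial_b$. The letter $D$ denotes any $D_a^iD_b^j$ with $0\le i,j\le3$, and we say that $D$ *contains* $D_a$ if $i\ge1$. We write

$$F=\mathcal O(\lambda_0;\lambda_1)$$

if $\|DF\|_2\le C\lambda_0$ for all $D$, and $\|DF\|_2\le C\lambda_1$ for all $D$ containing $D_a$.

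Suppose that a deterministic $F(a,b)$ is smooth near zero, even in each argument, and $O(h^{2l})$ for an integer $l\ge1$. Taylor's theorem and the identity $\partial_aF=\int_0^a\partial_a^2F$ then give

$$F=\mathcal O(h^{2l};\,a^2h^{2l-2}).\tag{6}$$

Define the asymptotic risk $M_0=\frac14(B_X+2B_{XZ}+B_Z)+S_1+S_2$, where

$$B_X=\nu^2\mathcal I_{XX}a^4,\quad B_{XZ}=\nu^2\mathcal I_{XZ}a^2b^2,\quad B_Z=\nu^2\mathcal I_{ZZ}b^4,\quad S_1=\frac{R^2Q_1}{Tnab},\quad S_2=\frac{(n-1)RQ_2}{nTb}.$$

**Proposition S.1** *The following statements hold, and they do not require A-ND.*

*(i) $M=M_0+\mathcal O(\eta^3;\zeta\eta)$.*

*(ii) With probability tending to one, $\mathrm{CV}=C_T+M+N$ on $\mathcal H$. Here $C_T$ does not depend on the bandwidths, and*

$$N=U_{00}+U_{01}+U_{11}+\mathcal O(\eta^3\sqrt b;\,\zeta\eta\sqrt b).$$

*The $U$'s are the degenerate U-statistics constructed in Step 5 below. They satisfy*

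$$U_{00}=\mathcal O(s_0;a^2s_0),\qquad U_{01}=n^{-1/2}\mathcal O(s_0;a^2s_0),\qquad U_{11}=\mathcal O(s_1;s_1).$$

To pass to suprema, we work in the coordinates $(\log a,\log b)$. On every unit square,

$$\sup|F|\le\int\big(|F|+|D_aF|+|D_bF|+|D_aD_bF|\big).\tag{7}$$

All our scales vary by bounded factors on such a square. Thus an $\mathcal O$-bound also controls the suprema of all derivatives up to order two.

## S.2 Polynomials in local averages

Fix $m$ of the curves, with $T/2\le m\le T$. A *local average* is a random field $\xi=\xi[g,\varphi]=(mn)^{-1}\sum_{t,i}(V_{it}-\mathbb EV_{it})$ with

$$V_{it}=\frac1{ab}\,g\Big(\frac{X_{it}-x}a,\frac{Z_t-z}b\Big)\varphi(s,s_{it})\,y_{it}.$$

Here $g$ and $\varphi$ are smooth, $g$ is supported in $[-1,1]^2$, and either $y_{it}\equiv1$ or $y_{it}=e_{it}$. The operators $D_a$ and $D_b$ map local averages to local averages. Direct differentiation also gives

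$$D_a\xi[g,\varphi]=a\,\partial_x\xi[ug,\varphi]-a\,\xi[ug,\partial_x\varphi].\tag{8}$$

Let $\mathcal L$ be the $\sigma$-field generated by all $(Z_t,P_t)$. Split $\xi=\xi^0+\xi^1$ with $\xi^0=\mathbb E(\xi|\mathcal L)$. This split commutes with the derivatives. With $\bar y_t=1$ or $\bar y_t=P_t^c$, respectively,

$$\mathbb E(V_{it}|\mathcal L)=\frac1b\int g\Big(u,\frac{Z_t-z}b\Big)\varphi\big(s,(x+au,Z_t)\big)\,\bar y_t(x+au)f(x+au|Z_t)\,du.$$

This formula extends $\xi^0$ to all small real $a$. For every $q\ge2$,

$$\|\partial_x^i\partial_a^j\xi^0\|_q\le C\alpha\quad(i+j\le4),\qquad\|\xi^1\|_q\le C\beta.\tag{9}$$

The first bound follows from Rosenthal's inequality and $mb\ge1$. For the second, put $\Sigma_q=(mb)^{-1}\sum_t\mathbb 1\{|Z_t-z|\le b\}(1+\|P_t^c\|_\infty)^q$, which has bounded moments. Rosenthal's inequality, applied conditionally, gives $\mathbb E(|\xi^1|^q|\mathcal L)\le C(\beta^q\Sigma_2^{q/2}+\beta^{2q-2}\Sigma_q)$, and $\beta\le1$.

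A *monomial of order $l$* is a smooth deterministic function of $(s,a,b)$ times $l$ factors. Each factor is a local average or one of $a^2,ab,b^2$. A *polynomial of order $l$* is a fixed finite sum $\Pi$ of monomials of order at least $l$. Let $\Pi^0$ be obtained by replacing each $\xi$ with $\xi^0$. We call $\Pi$ *even* if $\Pi^0$ is even in $a$.

**Lemma S.2** *Let $\Pi$ be an even polynomial of order $l\ge2$. Then $\|D\Pi(s)\|_q\le C\eta^l$. If $D$ contains $D_a$, then for all deterministic $\psi\in C^1$ and all $z$,*

$$\|D\Pi(s)\|_q\le C(a^2+\beta)\eta^{l-1},\qquad\Big\|\int\psi(x)w(x,z)D\Pi(x,z)\,dx\Big\|_q\le C\|\psi\|_{C^1}\,\zeta\eta^{l-2}.$$

**Proof.** The first bound follows from (9) and Hölder's inequality.

Let $F$ be a smooth coefficient times at least $l'$ factors of the types $\xi^0,a^2,ab,b^2$. Since $a,b\le\sqrt\eta\le1$, (9) gives

$$\|\partial_x^i\partial_a^jF(a')\|_q\le C\eta^{l'-j/2}\qquad(|a'|\le a,\ i\le1,\ j\le3).\tag{10}$$

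The same holds after applying powers of $D_b$. A positive power of $D_a$ is a linear combination of the operators $a^j\partial_a^j$ with $j\ge1$. Now let $D$ contain $D_a$, and sort the terms of $\Pi$ by their number of factors $\xi^1$.

*No such factor.* These terms sum to $\Pi^0$. For $j\ge2$, (10) bounds $a^j\partial_a^j\Pi^0$ by $Ca^2\eta^{l-1}$. For $j=1$, evenness gives $a\partial_a\Pi^0=a\int_0^a\partial_a^2\Pi^0$, and the same bound follows.

*At least two such factors.* These terms are $O(\beta^2\eta^{l-2})$ after differentiation.

*Exactly one such factor.* The term is $F\xi^1$ with $l'=l-1$, and its derivatives are $O(\beta\eta^{l-1})$. This completes the second bound. For the third, apply Leibniz' rule.

If some $D_a$ falls on $F$, then (10) gives the bound $Ca\eta^{l-3/2}\beta$. Otherwise a $D_a$ falls on $\xi^1$. We then use (8) and integrate by parts in $x$. There are no boundary terms, and the integral is at most $C\|\psi\|_{C^1}a\eta^{l-1}\beta$ in norm. Both bounds suffice, because $2a\sqrt\eta\,\beta\le\zeta$. ∎

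## S.3 Proof of Proposition S.1

Write $\langle F,F'\rangle=\int FF'wf$ and $|F|^2_w=\langle F,F\rangle$.

**Step 1: Expansion of the estimator.** Consider the estimator based on $m$ curves. Since it reproduces affine functions, $\hat\mu-\mu=\iota^\top\hat A^{-1}\hat{\mathbf r}$, where

$$\hat{\mathbf r}=\frac1{mn}\sum_{t,i}\kappa_{it}\mathbf v_{it}\big\{e_{it}+\mu(s_{it})-\mu(s)-\nabla\mu(s)^\top(s_{it}-s)\big\}.$$

With $s_{it}=s+(au,bv)$, the Taylor remainder in braces equals $a^2u^2\varphi_1+ab\,uv\,\varphi_2+b^2v^2\varphi_3$ for smooth functions $\varphi_j(s,s_{it})$. Hence $\mathbf r=\mathbb E\hat{\mathbf r}$ and the part of $\hat{\mathbf r}$ containing $e_{it}$ have order one. The remaining centered part has order two.

The matrix $A=\mathbb E\hat A$ is smooth in $(s,a,b)$ and equals $f(s)\operatorname{diag}(1,\nu,\nu)$ at $a=b=0$. The entries of $\tilde A=\hat A-A$ are local averages. Apply Taylor's formula with integral remainder to the smooth, compactly supported map $A'\mapsto\chi(A')A'^{-1}$. For the trimmed error $\mathcal E=\chi(\hat A)(\hat\mu-\mu)$ this gives

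$$\mathcal E=\sum_{j=0}^J\iota^\top(-A^{-1}\tilde A)^jA^{-1}\hat{\mathbf r}+\text{remainder}.$$

By (9), the remainder and its $D$-derivatives are $O(\eta^J)$ in every $L^q$. Since $\eta\le CT^{-\delta/4}$, a fixed $J$ makes this $O((Tn)^{-2})$. That is negligible, because $\zeta\eta\sqrt b\ge(Tn)^{-1}T^{-1/2}$. The same holds when a leave-out fit is evaluated at the independent point $s_{it}$. We therefore drop the remainder and obtain

$$\mathcal E=B+L+\Pi,\qquad\mathcal E^2=(B+L)^2+\Pi',\tag{11}$$

where $\Pi$ has order two and $\Pi'$ has order three. The leading terms are

$$B=\iota^\top A^{-1}\mathbf r,\qquad L=\frac1m\sum_t\ell_t,\qquad\ell_t(s)=\frac1n\sum_iW(s,s_{it})e_{it},$$

$$W\big(s,s+(au,bv)\big)=(ab)^{-1}\kappa(u)\kappa(v)\,\iota^\top A(s)^{-1}(1,u,v)^\top.$$

Under $(a,u)\mapsto(-a,-u)$, the matrices $A$ and $\tilde A^0$ are conjugated by $\operatorname{diag}(1,-1,1)$. The conditional means of the three parts of $\hat{\mathbf r}$ are multiplied by the same matrix. Hence all polynomials in (11) are even. The same argument in $b$ shows that the smooth function $B$ is even in both bandwidths, so

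$$B=\tfrac\nu2(a^2\mu_{xx}+b^2\mu_{zz})+O(h^4).\tag{12}$$

**Step 2: Two kernels.** Let $c_T=(T-2)/(T-1)$ and define

$$\Gamma_0(s,s')=\langle W(\cdot,s),W(\cdot,s')\rangle,\qquad\Gamma(s,s')=c_T\Gamma_0(s,s')-w(s)W(s,s')-w(s')W(s',s).$$

For $s'=s+(au,bv)$ we can write $\Gamma_0=(ab)^{-1}g_0(s,u,v;a,b)$ and $\Gamma=(ab)^{-1}g(s,u,v;a,b)$. The functions $g_0$ and $g$ are smooth, uniformly in $T$. They vanish unless $|u|,|v|\le2$ and $s$ is near $\operatorname{supp}w$. They are invariant under $(a,u)\mapsto(-a,-u)$ and under $(b,v)\mapsto(-b,-v)$. At $a=b=0$,

$$g_0=\frac{w(s)}{f(s)}\bar\kappa(u)\bar\kappa(v),\qquad g=\frac{w(s)}{f(s)}k(u,v)+O(T^{-1}).\tag{13}$$

Integrating out one observation of curve $t$ gives

$$F_t(s)=\mathbb E\{\Gamma(s,s_{1t})e_{1t}|\mathcal L\}=\frac1b\int g\Big(s,u,\frac{Z_t-z}b;a,b\Big)P_t^c(x+au)f(x+au|Z_t)\,du.$$

This expression is even in $a$. Therefore

$$|DF_t(s)|\le Cb^{-1}\|P_t^c\|_{C^4}\mathbb 1\{|Z_t-z|\le2b\},\tag{14}$$

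with an additional factor $a^2$ if $D$ contains $D_a$. The same is true with $\Gamma_0$ in place of $\Gamma$.

**Step 3: The risk.** Let $M_m$ be the risk for $m$ curves, so that $M=M_T$. By (11),

$$M_m=|B|_w^2+m^{-1}\mathbb E|\ell_1|_w^2+\mathbb E\langle\Pi',1\rangle.$$

The last term is $\mathcal O(\eta^3;\zeta\eta)$ by Lemma S.2. By (12) and (6), the first is $\frac14(B_X+2B_{XZ}+B_Z)+\mathcal O(h^6;a^2h^4)$.

Next, $|\ell_t|_w^2=n^{-2}\sum_{i,j}e_{it}e_{jt}\Gamma_0(s_{it},s_{jt})$. Its expectation is

$$\frac1{nab}\int\tau^2g_0(s,0,0;a,b)f\,ds+\frac{n-1}{nb}\iint g_0(s,u,0;a,b)\gamma(x,x+au,z)f(s)f(x+au|z)\,du\,ds.$$

Both integrals are smooth and even in each bandwidth. By (13), their values at zero are $R^2Q_1$ and $RQ_2$. Applying (6) to their deviations from these values proves (i).

We also need to compare $M_T$ with $M_{T-1}$. The expectation of a product of centered iid averages is a polynomial in $1/m$. So, after the truncation of Step 1, $DM_m$ is a polynomial of bounded degree in $T/m$. By Lemma S.2 it is $O(\eta^2)$ for all integers $m\in[T/2,T]$, and $O(\zeta)$ if $D$ contains $D_a$. Lagrange interpolation at well-separated nodes gives the same bounds for its derivative on $[1,2]$. Hence

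$$M_T-M_{T-1}=T^{-1}\mathcal O(\eta^2;\zeta).\tag{15}$$

Call a term *negligible* if it is $\mathcal O(\eta^3\sqrt b;\zeta\eta\sqrt b)$. By (5), this includes every term $T^{-1/2}\mathcal O(\eta^2;\zeta)$, and in particular (15).

**Step 4: Removing the nonlinear terms of the criterion.** For all $q$ we have $\|\tilde A\|_q\le C_qT^{-\delta/4}$. The Lipschitz constant of $\tilde A$ in $(s,a,b)$ is at most a power of $T$. A union bound over a polynomial grid shows that, with probability tending to one, $\chi(\hat A_{-t}(s))=1$ for all $t$, $s$ and $(a,b)$.

Write $\mathsf P_t$ for the weighted average $n^{-1}\sum_iw(s_{it})(\cdot)$ over the observations of curve $t$. On the event just described,

$$\mathrm{CV}=C_T+\frac1T\sum_t\big\{\mathsf P_t\mathcal E_{-t}^2-2\mathsf P_t(e\,\mathcal E_{-t})\big\},\qquad C_T=\frac1T\sum_t\mathsf P_te^2.$$

Define $N$, on the whole probability space, as the displayed average minus $M$. That average has mean $M_{T-1}$, so by (15) it suffices to study its centered version. By (11), its $t$-th summand is

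$$|B+L_{-t}|_w^2-2\mathsf P_t\{e(B+L_{-t})\}+\langle\Pi'_{-t},1\rangle+\mathcal R_t,\tag{16}$$

where $\mathcal R_t=\mathsf P_t\mathcal E_{-t}^2-|\mathcal E_{-t}|_w^2-2\mathsf P_t(e\,\Pi_{-t})$. Every term is a sum of functions of at most $d$ curves, where $d$ depends only on $J$.

*The term $\mathcal R_t$.* It has mean zero given the other curves. So the Hoeffding decomposition of $D\mathcal R_t$ over the curves has components $\mathcal R_{t,I}$ only for sets $I\ni t$ with $|I|\le d$. By orthogonality,

$$\Big\|\sum_tD\mathcal R_t\Big\|_2^2=\sum_I\Big\|\sum_{t\in I}\mathcal R_{t,I}\Big\|_2^2\le d\sum_t\|D\mathcal R_t\|_2^2.$$

Let $(y,F)$ be $(1,\mathcal E_{-t}^2)$ or $(e,\Pi_{-t})$. Given $(Z_t,P_t)$ and the other curves, $\mathsf P_t(y\,DF)$ is an average of $n$ iid variables with mean $\int\bar y_t(x)f(x|Z_t)(w\,DF)(x,Z_t)\,dx$. The polynomial $F$ is even, has order two, and is independent of curve $t$. Lemma S.2 therefore bounds both this mean and the conditional variance. Moreover, $|\mathcal E_{-t}|_w^2$ is a conditional expectation of $\mathsf P_t\mathcal E_{-t}^2$. Thus

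$$\mathcal R_t=\mathcal O\big(\eta^2;\ \zeta+n^{-1/2}(a^2+\beta)\eta\big).$$

Averaging over $t$ gains the factor $T^{-1/2}$. By (5), $T^{-1}\sum_t\mathcal R_t$ is negligible.

*The term $\langle\Pi'_{-t},1\rangle$.* Put $F(z)=\int D\Pi'_{-t}\,wf\,dx$. Let $F^{(t')}$ result from replacing curve $t'$ by an independent copy. Then $F-F^{(t')}$ vanishes outside a $z$-set of length at most $4b$. The inequalities of Efron and Stein (1981) and of Cauchy–Schwarz give

$$\mathbb V\Big(\int F\,dz\Big)\le4b\int\frac12\sum_{t'}\mathbb E(F-F^{(t')})^2\,dz\le4bd\int\mathbb EF^2\,dz.$$

The last step holds because the inner expression counts the variance of each Hoeffding component $I$ exactly $|I|\le d$ times. By Lemma S.2 with $l=3$, the centered term is negligible, and so is its average over $t$.

**Step 5: The linear and quadratic terms.** The first two terms of (16) average to

$$|B|_w^2+\frac2{Tn}\sum_{t,i}e_{it}\Lambda(s_{it})+\frac1{T(T-1)}\sum_t|\ell_t|_w^2+\frac1{T(T-1)}\sum_{t\ne t'}H(t,t'),$$

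where

$$\Lambda(s)=\langle W(\cdot,s),B\rangle-w(s)B(s),\qquad H(t,t')=\frac1{n^2}\sum_{i,j}e_{it}e_{jt'}\Gamma(s_{it},s_{jt'}).$$

The first term is deterministic. We treat the other three in turn.

For a fixed smooth $F$, the function $\langle W(\cdot,s),F\rangle$ is smooth and even in each bandwidth, and it equals $w(s)F(s)$ at zero. It thus differs from $w(s)F(s)$ by at most $Ch^2\|F\|_{C^2}$. Since $\|B\|_{C^2}=O(h^2)$, we get $\Lambda=O(h^4)$. Then (6) gives $\Lambda=\mathcal O(h^4;a^2h^2)$ uniformly in $s$. The second term is a centered iid average over $t$, so it is negligible.

In $|\ell_t|_w^2$, the summands with $i=j$ contribute $O(1/(nab))$ after any $D$. Given $\mathcal L$, the other summands form a U-statistic. Its conditional mean and first-order projection are $\mathcal O(1/b;a^2/b)$ by (14). Its degenerate part is $O(1/(n\sqrt a\,b))$ after any $D$. The centered third term is therefore $T^{-1/2}\mathcal O(\alpha^2+\beta^2;\,a^2\alpha^2+\beta^2)$, which is negligible.

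Finally, given $\mathcal L$, $H(t,t')$ is a two-sample U-statistic. Write its Hoeffding decomposition as $H=H_{00}+H_{01}+H_{11}$. Here $H_{00}$ is the conditional mean, $H_{01}$ is the sum of the two first-order projections, and $H_{11}$ is the degenerate part. Each is symmetric in the two curves. Each has mean zero given either curve, by centering and by $\mathbb E(P_t^c|Z_t)=0$. By (14),

$$H_{00}=b^{-1/2}\mathcal O(1;a^2),\qquad H_{01}=(nb)^{-1/2}\mathcal O(1;a^2).$$

Also $\|DH_{11}\|_2\le n^{-1}\|e_{1t}e_{1t'}D\Gamma(s_{1t},s_{1t'})\|_2\le Cn^{-1}(ab)^{-1/2}$.

Let $U_{00},U_{01},U_{11}$ be the averages of these three kernels over $t\ne t'$. Degeneracy gives $\|DU\|_2\le CT^{-1}\|DH\|_2$ for each of them. This proves (ii). ∎

## S.4 The central limit theorem

**Lemma S.3** *Evaluate the following variables along any deterministic sequence in $\mathcal H$:*

$$G_{0T}=-D_bU_{00}/s_0,\qquad G_{1T}=-D_aU_{11}/s_1,\qquad G_{2T}=-D_bU_{11}/s_1.$$

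*They converge jointly in distribution to $(G_0,G_1,G_2)$.*

The main text uses these variables at $(a_*,b_*)$.

**Proof.** We have $G_{jT}=\frac2{T-1}\sum_{t<t'}K_j(t,t')$ with

$$K_0=-\sqrt b\,D_bH_{00},\qquad K_1=-n\sqrt{ab}\,D_aH_{11},\qquad K_2=-n\sqrt{ab}\,D_bH_{11}.$$

We use Theorem 1 of Hall (1984). Let $K$ be a symmetric degenerate kernel, possibly depending on $T$, and put $K^{(2)}(1,2)=\mathbb E\{K(3,1)K(3,2)\mid1,2\}$. If

$$\frac{\mathbb E(K^{(2)})^2+T^{-1}\mathbb EK^4}{(\mathbb EK^2)^2}\to0,$$

then $\sum_{t<t'}K$ is asymptotically normal with mean zero and variance $T^2\mathbb EK^2/2$. We verify this condition for each fixed nonzero linear combination $K$ of the $K_j$.

*Variances.* By (13), uniformly,

$$-ab\,D_a\Gamma=(w/f)k_1+o(1),\qquad-ab\,D_b\Gamma=(w/f)k_2+o(1).$$

Hence, up to an error that tends to zero in $L^2$,

$$K_0=b^{-1/2}k_0\Big(\frac{Z_{t'}-Z_t}b\Big)\int\frac wf(x,Z_t)\,P_t^c(x)P_{t'}^c(x)f(x|Z_t)f(x|Z_{t'})\,dx.$$

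Squaring and integrating shows that $2\mathbb EK_0^2\to\mathbb V(G_0)$.

For $D',D''\in\{D_a,D_b\}$, the projections removed in forming $H_{11}$ have second moments $O(1/b)$ by (14). Therefore

$$n^2ab\,\mathbb E(D'H_{11}\,D''H_{11})=ab\iint\tau^2(s)\tau^2(s')\,D'\Gamma\,D''\Gamma\,f(s)f(s')\,ds\,ds'+O(a).$$

This yields the second line of (4). Since $\mathbb E(H_{11}|\mathcal L)=0$, the kernel $K_0$ is orthogonal to $K_1$ and $K_2$. Thus $\mathbb EK^2$ has a positive limit.

*The kernel $K^{(2)}$.* The bounds of Step 5, taken conditionally on the covariates, give $\mathbb E(K^2|Z_t,Z_{t'})\le Cb^{-1}\mathbb 1\{|Z_t-Z_{t'}|\le2b\}$. By the conditional Cauchy–Schwarz inequality and Schur's test, the integral operator with kernel $K$ has norm $O(\sqrt b)$. Hence $\mathbb E(K^{(2)})^2\le Cb\,\mathbb EK^2\to0$.

*Fourth moments.* By (14), $\mathbb EK_0^4\le C/b$. Each of $K_1,K_2$ has the form $(n\sqrt{ab})^{-1}\sum_{i,j}\phi_{ij}$. Here $\phi_{ij}$ is the doubly centered version of a variable bounded by

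$$C|e_{it}e_{jt'}|\,\mathbb 1\{|X_{it}-X_{jt'}|\le2a,\ |Z_t-Z_{t'}|\le2b\}.$$

Work conditionally on $\mathcal L$, and let $\mathbb E_1,\mathbb E_2$ integrate over the two arguments of $\phi$. Applying Rosenthal's inequality in each index bounds the fourth moment of the sum by

$$C\big\{n^4(\mathbb E_1\mathbb E_2\phi^2)^2+n^3\mathbb E_1(\mathbb E_2\phi^2)^2+n^3\mathbb E_2(\mathbb E_1\phi^2)^2+n^2\mathbb E_1\mathbb E_2\phi^4\big\}.$$

Centering increases these mixed norms by at most a constant factor. The expectation over $\mathcal L$ is therefore $O\{b(n^4a^2+n^2a)\}$. It follows that $T^{-1}\mathbb EK^4\le C(\alpha^2+\beta^2/n)\to0$. The Cramér–Wold device completes the proof. ∎

## S.5 Proofs of the main results

We shall use

$$D_aM_0=B_X+B_{XZ}-S_1,\qquad D_bM_0=B_Z+B_{XZ}-S_1-S_2.\tag{17}$$

The Hessian of $M_0$ in $(\log a,\log b)$ is

$$\mathbf H=\begin{pmatrix}4B_X+2B_{XZ}+S_1&2B_{XZ}+S_1\\2B_{XZ}+S_1&4B_Z+2B_{XZ}+S_1+S_2\end{pmatrix}.\tag{18}$$

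**Proof of Theorem 3.1.** By A-ND, $M_0\asymp\eta^2$. Proposition S.1 gives $N=\mathcal O(\eta^2\sqrt b;\zeta\sqrt b)$. The set $\mathcal H$ is covered by $O(\log^2T)$ logarithmic unit squares, while $\eta$ and $b$ are bounded by negative powers of $T$. By (7), both $F=M$ and $F=M+N$ satisfy

$$F=M_0(1+o(1)),\qquad D_aF=D_aM_0+o(\zeta)\qquad\text{uniformly on }\mathcal H,\tag{19}$$

in probability in the second case. We show that (19) determines the asymptotics of any minimizer $(a,b)$ of $F$.

*Case $\theta\le1/5$.* Put $(a,b)=(Tn)^{-1/6}(a',b')$. The function $(Tn)^{2/3}M_0$ converges locally uniformly and is bounded below by $c\{a'^4+b'^4+1/(a'b')\}$.

In the coordinates $(a'^2,b'^2)$, the limit has a positive definite Hessian. Indeed, the bias part is a positive semidefinite quadratic form, the $S_2$ part is convex or absent, and the $S_1$ part has a positive definite Hessian. The limit therefore has a unique, nondegenerate minimizer, and $(a',b')$ converges to it. Since $\delta<1/6$, the corresponding bandwidths are interior to $\mathcal H$.

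*Case $\theta>1/5$.* Put $(a,b)=T^{-1/5}(a',b')$. The term $T^{4/5}S_1$ is nonnegative and tends to zero for fixed $a',b'>0$. The other terms of $T^{4/5}M_0$ equal $1+o(1)$ times

$$\tfrac{\nu^2}4\big(\mathcal I_{XX}a'^4+2\mathcal I_{XZ}a'^2b'^2+\mathcal I_{ZZ}b'^4\big)+RQ_2/b'.$$

On $[0,\infty)\times(0,\infty)$ this function has compact sublevel sets and a unique minimizer, at which $a'^2/b'^2=\max(0,-\mathcal I_{XZ}/\mathcal I_{XX})$. Hence $(a',b')$ converges to that point. This proves (3) and the first part of (2).

It remains to treat the product when $\rho>0$. At the minimizer we have $a=o(b)$, and $\eta\asymp b^2$ because $M_0\asymp T^{-4/5}$. By (17) and (19),

$$D_aF=(1+o(1))B_{XZ}-(1+o(1))S_1.$$

The only constraint that could be active is $Tnab=T^\delta$. There $B_{XZ}=o(S_1)$, so $D_aF<0$, which contradicts minimality. Hence $D_aF=0$ and $B_{XZ}\sim S_1$. This is the second part of (2). ∎

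From now on, all scales and all terms of $M_0$ are evaluated at $(a_*,b_*)$. In every regime,

$$\eta\asymp b_*^2,\qquad\zeta\asymp p^2,\qquad\eta^3\sqrt{b_*}=o(s_0+s_1).$$

Also $s_0/\sqrt n=a_*^{1/4}\sqrt{s_0s_1}=o(s_0+s_1)$ and $a_*^2s_0\le\zeta\eta\sqrt{b_*}$.

With probability tending to one, $(\hat a,\hat b)$ is a stationary point of $M+N$. By (7) and $\Delta=(\Delta_X,\Delta_Z)\to0$, replacing $(\hat a,\hat b)$ by $(a_*,b_*)$ in $D_aN$ or $D_bN$ costs only $o_p$ of the respective bound in Proposition S.1. Therefore

$$\begin{aligned}D_aM(\hat a,\hat b)&=s_1\{G_{1T}+o_p(1)\}+O_p(\zeta\eta\sqrt{b_*}),\\D_bM(\hat a,\hat b)&=s_0G_{0T}+s_1G_{2T}+o_p(s_0+s_1).\end{aligned}\tag{20}$$

**Proof of Theorem 3.2.** Here $\zeta\eta\sqrt{b_*}=o(s_1)$. By the preceding proof, $Tnp\,\mathbf H$ has a positive definite limit, which we call $\Xi^{-1}$. The gradient of $M$ vanishes at $(a_*,b_*)$. By Proposition S.1(i), the left side of (20) is thus $(Tnp)^{-1}\{\Xi^{-1}+o_p(1)\}\Delta$. The expansion follows from $Tnp\,s_1=\sqrt p$ and $Tnp\,s_0=na_*\sqrt{b_*}$. The ratio of these two scales is $n\sqrt{a_*}\asymp(n^{11}/T)^{1/12}$.

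If $\theta<1/5$, then $S_2=o(S_1)$. By (17), $B_Z\sim B_X$, $B_{XZ}/B_X\to\rho$ and $S_1\sim(1+\rho)B_X$. So (18) gives

$$\frac{\mathbf H}{S_1}\to\frac1{1+\rho}\begin{pmatrix}5+3\rho&1+3\rho\\1+3\rho&5+3\rho\end{pmatrix}.$$

Inverting this matrix gives the formula for $\Xi$. ∎

**Proof of Theorem 3.3.** By Theorem 3.1, $\eta\sqrt{b_*}\asymp T^{-1/2}$, $S_1=o(S_2)$, $s_1=o(s_0)$ and $B_Z+B_{XZ}\sim S_2$. Furthermore,

$$\begin{aligned}\rho>0:&\quad S_1\sim B_{XZ}\asymp p^2,\qquad B_X=o(p^2),\qquad p^2=o(S_2);\\ \rho<0:&\quad B_X\sim-B_{XZ}\asymp p^2\asymp S_2,\qquad S_1=o(p^2).\end{aligned}\tag{21}$$

The first equation in (17) can be rewritten in terms of the ratio and the product alone:

$$\frac{D_aM_0(a,b)}{(ab)^2}=\nu^2\mathcal I_{XZ}+\nu^2\mathcal I_{XX}\Big(\frac ab\Big)^2-\frac{R^2Q_1}{Tn(ab)^3}.$$

By Proposition S.1(i), the function $D_a(M-M_0)/(ab)^2$ has logarithmic gradient $O(\eta)$ near $(a_*,b_*)$. Subtract the value of $D_aM/(ab)^2$ at $(a_*,b_*)$, which is zero, from its value at $(\hat a,\hat b)$. Multiplying by $(\hat a\hat b)^2$ gives

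$$D_aM(\hat a,\hat b)=\{2+o_p(1)\}B_X(\Delta_X-\Delta_Z)+\{3+o_p(1)\}S_1(\Delta_X+\Delta_Z)+O_p(p^2\eta|\Delta|).\tag{22}$$

The second row of (18) gives

$$D_bM(\hat a,\hat b)=5S_2\Delta_Z+2B_{XZ}(\Delta_X-\Delta_Z)+o_p(S_2|\Delta|).\tag{23}$$

Equations (22) and (23) use only $\Delta\to0$, so they hold for any bandwidth sequence with this property.

Since $s_1=S_1\sqrt p/(R^2Q_1)$, (20) shows that $D_aM(\hat a,\hat b)=o_p(p^2\sqrt{b_*})$. By (21) and (22),

$$\Delta_X+(\operatorname{sign}\rho)\Delta_Z=o_p(|\Delta|+\sqrt{b_*}).$$

For either sign of $\rho$, the middle term of (23) is then $S_2\,o_p(|\Delta|+\sqrt{b_*})$. Since $s_0/S_2\sim\sqrt{b_*}/(RQ_2)$, (20) and (23) yield

$$\Delta_Z=\frac{\sqrt{b_*}}{5RQ_2}G_{0T}+o_p(|\Delta|+\sqrt{b_*}).$$

Hence $|\Delta|=O_p(\sqrt{b_*})$, and (i) follows.

Now return to (22) and the first line of (20). Both $O_p$-terms are $O_p(p^2T^{-1/2})$.

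If $\rho>0$, insert $\Delta_X-\Delta_Z=-2\Delta_Z+o_p(\sqrt{b_*})$ and divide by $3S_1$:

$$\Delta_X+\Delta_Z=\frac{4B_X}{3S_1}\{\Delta_Z+o_p(\sqrt{b_*})\}+\frac{\sqrt p}{3R^2Q_1}\{G_{1T}+o_p(1)\}+O_p(T^{-1/2}).$$

Since $B_X/S_1\sim\mathcal I_{XX}a_*^2/(\mathcal I_{XZ}b_*^2)$, this is (ii).

If $\rho<0$, insert $\Delta_X+\Delta_Z=2\Delta_Z+o_p(\sqrt{b_*})$, use $s_1=o(S_1\sqrt{b_*})$, and divide by $2B_X$:

$$\Delta_X-\Delta_Z=-\frac{3S_1}{B_X}\{\Delta_Z+o_p(\sqrt{b_*})\}+O_p(T^{-1/2}).$$

Since $B_X\sim\nu^2|\mathcal I_{XZ}|p^2$, this is (iii). The stated orders follow from (2) and (3). ∎

**Proof of Corollary 3.4.** By (17), (18) and Proposition S.1(i), $D_a^2M\sim2B_X+3S_1\asymp p^2$ on shrinking logarithmic neighborhoods of $(a_*,b_*)$. Taylor's formula in $\log a$ gives

$$M(a_*,\hat b)-M(\hat a,\hat b)=-\Delta_XD_aM(\hat a,\hat b)+\tfrac12\{1+o_p(1)\}(2B_X+3S_1)\Delta_X^2.$$

The first term is $o_p(p^2b_*)$. By Theorem 3.3(i), $\Delta_X^2/b_*$ converges in distribution to an almost surely positive variable. ∎

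**Proof of Theorem 3.5.** Let $M^\lambda$ be the risk under $\mathbb P_\lambda$, and take $\lambda=T^{-1/2}$. The smoothing weights and the trimming depend only on the design.

If $\rho>0$, the risk is therefore affine in $\lambda$, so $M^\lambda-M=\lambda(M^1-M)$. Put $Q_\gamma=\int\gamma(x,x,z)w\,ds$, which is positive by A-ND. Applying Proposition S.1(i) to $M$ and $M^1$ gives, as functions of $(a,b)$,

$$M^\lambda-M=\lambda\{(Q_\gamma/Q_1)S_1+S_2+\mathcal O(\eta^3;\zeta\eta)\}.$$

Thus $F=M^\lambda$ satisfies (19). Its minimizer is interior, and its logarithmic displacement $\Delta^\lambda$ from $(a_*,b_*)$ tends to zero. Stationarity at that minimizer gives $D_aM\sim\lambda S_1Q_\gamma/Q_1$ and $D_bM=O(\lambda S_2)$. By (21)–(23), $|\Delta^\lambda|=O(\lambda)$ and

$$\Delta_X^\lambda+\Delta_Z^\lambda\sim\frac{Q_\gamma}{3Q_1}\lambda.$$

If $\rho<0$, the risk is quadratic in $\lambda$. Apply Proposition S.1(i) to $M^{-1}$, $M$ and $M^1$, and interpolate. This gives $M^\lambda-M=M_0^\lambda-M_0+\lambda\,\mathcal O(\eta^3;\zeta\eta)$, so (19) holds again. At the new minimizer, $D_bM=O(\lambda S_2)$ and

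$$D_aM=-\lambda\nu^2p^2\Big\{\dot{\mathcal I}_{XZ}-\frac{\mathcal I_{XZ}}{\mathcal I_{XX}}\dot{\mathcal I}_{XX}+o(1)\Big\},$$

where dots denote derivatives at $\lambda=0$. The constant in braces is nonzero by assumption. By (21)–(23), $(\Delta_X^\lambda-\Delta_Z^\lambda)/\lambda$ has a nonzero limit.

In both cases the two target values of $\pi$ eventually differ by at least $c'T^{-1/2}$ for some $c'>0$. The two models differ only in the law of the Gaussian scores. By data processing, their Kullback–Leibler divergence is at most $TK\lambda^2/4=K/4$ in the first case and $T\lambda^2/2=1/2$ in the second.

Every test between two laws with divergence at most $D_0$ has maximal error probability at least $e^{-D_0}/4$ (Tsybakov, 2009, Theorem 2.2). Apply this to the test that chooses the target nearer to $\pi(\tilde a,\tilde b)$. Whenever that test errs, $\pi(\tilde a,\tilde b)$ is at least $c'T^{-1/2}/2$ away from the true target. ∎
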